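# Qualitative Robustness at Every Sample Size and the ∞-Wasserstein Distance in Regular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior must often be approximated before the sample size is known. Which notion of accuracy protects the posterior, whatever that size turns out to be? We answer this question for well-specified regular parametric models on a compact convex subset of $\mathbb R^k$, with a reference prior $\pi$ whose density is bounded above and away from zero. For *every* prior $\pi'$, the expected Prokhorov distance between the two posteriors, maximized over the sample size and the true parameter, is comparable to the $\infty$-Wasserstein distance $W_\infty(\pi,\pi')$. The lower bound also holds for the Ky Fan distance and for the distance between the sampling distributions of the posteriors. For these two, the upper bound acquires a logarithm, which an example shows to be necessary in the Ky Fan case. In these models the covering number bound of Owhadi and Scovel can therefore be improved by at most a power of a logarithm. For Gaussian location on $\mathbb R^k$ with prior density proportional to $e^{-|t|^p}$, uniform robustness always fails in Kullback–Leibler divergence, and it holds in $W_\infty$ exactly when $p\le1$.

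## 1 Introduction and motivations

Suppose that a prior is replaced by a quadrature rule, by a finite sample, or by its image under an approximate solver. How large an error does this eventually produce in the posterior? Can that error be read off from the two priors alone? Owhadi and Scovel [17] raised such questions, asking in particular which norm is appropriate when the prior is pushed forward by an approximate solution map. They studied them through the qualitative robustness of Hampel [11] and Cuevas [4]. The existing answers are of three kinds.

(a) Under the conditions of Schwartz' consistency theorem, [17, Thm. 4.4] shows that keeping posteriors within $\varepsilon$ in the Ky Fan metric requires a total variation accuracy of at most $1/\mathcal N_{2\varepsilon}(\Theta)$, the reciprocal covering number of the parameter space. If $\Theta$ is not totally bounded, no accuracy suffices [17, Thm. 4.3]. These bounds come from one particular perturbation, the deletion of a ball, and no converse is given.

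(b) Kullback–Leibler perturbations are harmless in the limit of infinite data [17, Sec. 1]. This says nothing about intermediate sample sizes, and several local sensitivity measures grow like $n^{k/2}$ [9].

(c) For a fixed likelihood, Sprungk [19] proves local Lipschitz continuity of the posterior in the prior, and Hosseini and Huang [12] give related Wasserstein bounds. Cvetković and Lie [5] add lower bounds, which are the closest earlier two-sided results that we know of. The constants in these works depend on the likelihood and on the evidence, and are not uniform in the sample size.

For regular finite-dimensional models and a reference prior comparable to Lebesgue measure, we identify the worst posterior error of each individual perturbation. We show that (1) every perturbed prior produces, at some sample size and some true parameter, an error at least proportional to $W_\infty(\pi,\pi')$, and this error is visible even in the average of the posterior over the data; (2) the expected error never exceeds a constant multiple of $W_\infty(\pi,\pi')$; and (3) the Ky Fan error can be larger by a logarithm, but by no more. To our knowledge, this is the first two-sided estimate that holds for arbitrary perturbed priors with constants independent of the sample size. We also show, for one family of priors on $\mathbb R^k$, how far the non-robustness in (a) extends.

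The lower bound combines three ingredients: the reversibility of the averaged posterior kernel, familiar from Eaton [7]; a stopping argument of the type used for Gustin's boxing inequality [10]; and Laczkovich's criterion for bounded displacement [14], in the form given by Sodin and Tsirelson [18]. The upper bound rests on Gaussian isoperimetry. It is related to the $W_\infty$ bounds of Khudiakova, Maas and Pedrotti [13] for log-Lipschitz tilts of strongly log-concave measures, but our tilts need not be continuous.

## 2 Qualitative Robustness at Every Sample Size

For a Polish metric space $\Theta$, let $\mathcal M(\Theta)$ denote its Borel probability measures, $B(\theta,r)$ its open balls, and $A^r:=\{t\in\Theta:d(t,A)<r\}$. The Prokhorov and $\infty$-Wasserstein distances are
$$d_{Pr}(\mu,\mu'):=\inf\{\varepsilon:\mu(A)\le\mu'(A^\varepsilon)+\varepsilon\text{ for all Borel }A\},\qquad W_\infty(\mu,\mu'):=\inf\operatorname{ess\,sup}d(T,T').$$
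The second infimum runs over couplings $T\sim\mu$, $T'\sim\mu'$, and is attained. We use two forms of Strassen's theorem [20], [6, Sec. 11.6]:

- If $d_{Pr}(\mu,\mu')<\varepsilon$, then some coupling has $\mathbb P(d(T,T')\ge\varepsilon)\le\varepsilon$.
- If $\mu'(A)\le\mu(A^r)$ for all Borel $A$, then $W_\infty(\mu,\mu')\le r$.

We write $d_{tv}$ for total variation, $W_p$ for the $p$-Wasserstein distance, and $K(\mu,\mu')=\int\log\frac{d\mu}{d\mu'}\,d\mu$ for the Kullback–Leibler divergence.

Let $X_1,X_2,\dots$ be i.i.d. from $P_\theta$, and let $\pi_n,\pi_n'$ be the posteriors of $\pi,\pi'$ after $n$ observations. Following [17], we compare these random measures in the Ky Fan metric
$$\alpha_\theta(\pi_n,\pi_n'):=\inf\{\varepsilon:\mathbb P_\theta(d_{Pr}(\pi_n,\pi_n')>\varepsilon)\le\varepsilon\},$$
or through the Prokhorov distance $d_{Pr^2}$ between their laws $\mathcal L_\theta\pi_n,\mathcal L_\theta\pi_n'$ on $(\mathcal M(\Theta),d_{Pr})$. A still weaker comparison uses only the *averaged posteriors* $\bar\pi_{\theta,n}:=\mathbb E_\theta\pi_n$ and $\bar\pi'_{\theta,n}:=\mathbb E_\theta\pi'_n$:
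$$\tfrac12 d_{Pr}(\bar\pi_{\theta,n},\bar\pi'_{\theta,n})\le d_{Pr^2}(\mathcal L_\theta\pi_n,\mathcal L_\theta\pi_n')\le\alpha_\theta(\pi_n,\pi_n').\tag{2.1}$$
The second inequality is [6, Thm. 11.3.5]. For the first, suppose that the middle term is below $\varepsilon$. Taking expectations in a Strassen coupling of the two laws gives $\bar\pi_{\theta,n}(A)\le\bar\pi'_{\theta,n}(A^\varepsilon)+2\varepsilon$.

The definition in [17] asks for closeness for large $n$, whereas Hampel's asks for it for all $n$. The non-robustness theorems of [17] apply to both. We adopt Hampel's requirement, uniformly in $\theta$, and also consider
$$\mathcal R(\pi,\pi'):=\sup_{n\ge1}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\,d_{Pr}(\pi_n,\pi_n').$$

## 3 Regular Models and Typical Data

Except in Theorem 4.6 and Lemma 7.2, $\Theta\subset\mathbb R^k$ is compact and convex, with nonempty interior and diameter $\Delta$. The reference prior $\pi$ has a Lebesgue density with values in $[1/b,b]$. The letters $c,C$ denote positive constants that depend only on $\Theta$, $b$ and the model, unless stated otherwise. By convexity, for $0<\varepsilon\le r\le2\Delta$,
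$$cr^k\le\pi(B(\theta,r))\le Cr^k,\qquad\pi\bigl(B(\theta,r+\varepsilon)\setminus B(\theta,r-\varepsilon)\bigr)\le C\varepsilon r^{k-1}.\tag{3.1}$$

**Definition 3.1.** A model is *regular* if $P_\theta$ has a positive, jointly measurable density $p_\theta(x)=e^{-\ell(x,\theta)}$ with respect to a $\sigma$-finite measure, $\ell(x,\cdot)\in C^3(\Theta)$, and the following hold.

1. The first three derivatives of $\ell(x,\cdot)$ are bounded in operator norm by a function $M(x)$, where $\sup_\theta\mathbb E_\theta e^{u_0M(X)}<\infty$ for some $u_0>0$.
2. For some $\lambda>0$ and all $\theta,t\in\Theta$,
$$\mathbb E_\theta\nabla\ell(X,\theta)=0,\qquad\mathbb E_\theta\nabla^2\ell(X,\theta)\succeq3\lambda I,\qquad K(P_\theta,P_t)\ge\lambda|t-\theta|^2.$$

Minimal exponential families are regular when $\Theta$ lies in the interior of the natural parameter space. So are the nonlinear Gaussian models $N(\Gamma(\theta),I)$ when $\Gamma$ is an injective $C^3$ immersion. The likelihood need not be log-concave.

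For fixed $\theta$ and $n$, put
$$V(t):=\sum_{i\le n}\bigl(\ell(X_i,t)-\ell(X_i,\theta)\bigr),\qquad M_n:=\sum_{i\le n}M(X_i),\qquad S:=\frac{|\nabla V(\theta)|}{\sqrt n}.$$
With $Z:=\int e^{-V}d\pi$ and $Z':=\int e^{-V}d\pi'$, the posteriors are $\pi_n=e^{-V}\pi/Z$ and $\pi'_n=e^{-V}\pi'/Z'$. The following standard estimates are all that we need from the model.

**Lemma 3.2.** *For a regular model there are $\Lambda,r>0$ such that, for all $\theta$ and $n\ge1$:*

1. *$\mathbb E_\theta e^{cS}\le C$, and $\mathbb E_\theta e^{uM_n}\le e^{Cun}$ for $0\le u\le u_0$.*
2. *Let $D:=B(\theta,r)$, and let $G$ be the event on which*
$$M_n\le\Lambda n,\qquad\nabla^2V\succeq\lambda nI\ \text{ on }D,\qquad V\ge\lambda r^2n/2\ \text{ on }\Theta\setminus D.$$
*Then $\mathbb P_\theta(G^c)\le Ce^{-cn}$.*
3. *For every sample, $Z\ge c\,(1+|\nabla V(\theta)|+\sqrt{M_n})^{-k}$. On $G$, we have $Z\le Ce^{S^2/(2\lambda)}n^{-k/2}$.*

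## 4 Main Results

Our main result is a lower bound. It makes no assumption on the perturbed prior, which may be discrete, singular or consistent everywhere.

**Theorem 4.1.** *Let $\Theta$ and $\pi$ be as in Section 3, and let the model be regular. For every $N\ge1$ there is $c_N>0$ such that every $\pi'\in\mathcal M(\Theta)$ satisfies*
$$\sup_{n\ge N,\ \theta\in\Theta}d_{Pr}(\bar\pi_{\theta,n},\bar\pi'_{\theta,n})\ge c_NW_\infty(\pi,\pi'),\qquad\sup_{n\ge N,\ \theta\in\Theta}\mathbb E_\theta d_{Pr}(\pi_n,\pi_n')\ge c_NW_\infty(\pi,\pi').$$
*By (2.1), the same bound holds for $d_{Pr^2}$ and for $\alpha_\theta$, with constant $c_N/2$.*

The next theorem shows that $W_\infty$ is the right quantity.

**Theorem 4.2.** *Under the same assumptions, let $w:=W_\infty(\pi,\pi')>0$. For all $n\ge1$ and $\theta\in\Theta$,*
$$\mathbb E_\theta\exp\Bigl(\frac{d_{Pr}(\pi_n,\pi_n')}{Cw}\Bigr)\le2.$$
*Together with Theorem 4.1, this gives*
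$$cw\le\mathcal R(\pi,\pi')\le Cw,\qquad cw\le\sup_{n,\theta}\alpha_\theta(\pi_n,\pi_n')\le Cw\log(2+1/w).\tag{4.1}$$

The robustness of any class of approximations is thus reduced to a transport problem that does not involve the model.

**Corollary 4.3.** *Under the same assumptions, for $0<\delta\le1$, the supremum of $\mathcal R(\pi,\pi')$ over each class below is comparable to the stated power of $\delta$. The constants may also depend on $p$.*

| Class of perturbations | Order |
|---|---|
| $d_{tv}(\pi,\pi')\le\delta$, or $d_{Pr}(\pi,\pi')\le\delta$ | $\delta^{1/k}$ |
| $K(\pi,\pi')\le\delta$, or $K(\pi',\pi)\le\delta$, or both | $\delta^{1/\max(k,2)}$ |
| $W_p(\pi,\pi')\le\delta$, with $1\le p<\infty$ | $\delta^{p/(p+k)}$ |

For $k\ge2$, Kullback–Leibler accuracy $\delta$ therefore gives the same order of protection as total variation accuracy $\delta$.

**Remark 4.4.** Let $\pi$ and $\pi'$ be the laws of $F(\omega)$ and $F'(\omega)$, where $F$ is a $\Theta$-valued solution map and $F'$ is a $\Theta$-valued approximation of it. Then (4.1) gives $\mathcal R(\pi,\pi')\le C\|F-F'\|_{L^\infty}$. No $L^p$ norm with $p<\infty$ gives a linear bound, since the extremal example in the last row of the table has the form $F'=T\circ F$. In our setting, this answers the question about norms in [17].

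We can now say how far the covering number bound can be improved. Here $1/\mathcal N_{2\varepsilon}(\Theta)$ has order $\varepsilon^k$. By Corollary 4.3 and (4.1), for small $\varepsilon$, a total variation accuracy of $c\varepsilon^k$ ensures $\mathcal R\le\varepsilon$. An accuracy of $c(\varepsilon/\log(1/\varepsilon))^k$ ensures $\alpha_\theta(\pi_n,\pi_n')\le\varepsilon$ for all $n$ and $\theta$. In the following example, with $k=1$, the latter order is also necessary.

**Proposition 4.5.** *Let $\Theta=[-1,1]$, let $\pi$ be uniform, and let $P_\theta=N((\theta,\theta^2),I_2)$. For every sufficiently small $w>0$ there are a prior $\pi'$ and a sample size $n$ such that*
$$W_\infty(\pi,\pi')=2d_{tv}(\pi,\pi')=w,\qquad\alpha_0(\pi_n,\pi_n')\ge cw\log(1/w).$$

Finally, we turn to a space that is not totally bounded. For the priors below, and under Hampel's requirement, the non-robustness of [17, Thm. 4.3] extends to the Kullback–Leibler divergence. Whether it extends to $W_\infty$ depends on the tails.

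**Theorem 4.6.** *Let $\Theta=\mathbb R^k$, $P_\theta=N(\theta,I_k)$ and $\pi(dt)\propto e^{-|t|^p}dt$, with $p>0$.*

1. *For all $n\ge1$ and $\delta>0$, the supremum of $\alpha_\theta(\pi_n,\pi_n')$ over $\theta$ and over priors with $K(\pi,\pi')+K(\pi',\pi)\le\delta$ equals $1$.*
2. *If $p>1$, the same holds over priors with $W_\infty(\pi,\pi')\le\delta$.*
3. *If $p\le1$, then $W_\infty(\pi_n,\pi_n')\le C_kW_\infty(\pi,\pi')$ for every $\pi'$, every $n\ge1$ and every sample.*

## 5 Mechanisms generating non-robustness

This section is informal and is not used in the proofs. The mechanism of [17] destroys consistency, whereas ours need not. Take $\pi'=(1-\delta)\pi+\delta\,\delta_\theta$ and data from $P_\theta$. The priors are within $\delta$ in total variation, and both posteriors converge to $\delta_\theta$. At $n\approx\delta^{-2/k}$, however, the atom carries a fixed fraction of $\pi'_n$, while $\pi_n$ is still spread over a distance $\delta^{1/k}$. For $k\ge2$, the largest error is thus invisible at both $n=0$ and $n=\infty$.

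In general, a sample of size $n$ displays the prior in a window of width $n^{-1/2}$ around $\theta$, up to a normalizing constant. Nested windows determine these constants, and closeness in all windows forces closeness in $W_\infty$. Averaging over the data introduces a second unknown, because the shape of the window then depends on the prior. Reversibility removes it.

In the other direction, moving prior mass by $w$ changes the log-likelihood by about $w\sqrt n$. This reweights a posterior of width $n^{-1/2}$, so it moves that posterior by about $w$. The cancellation fails for rare samples that produce separated modes. The Ky Fan metric detects these samples until $n$ is of order $\log(1/w)$.

## 6 Proofs

### 6.1 Proof of Lemma 3.2

Let $Y$ be a function of $X$ with $|Y|\le CM(X)$. Then $\mathbb E_\theta e^{u(Y-\mathbb E_\theta Y)}\le e^{Cu^2}$ for $|u|\le c$. Applying this to the coordinates of $\nabla\ell(X,\theta)$ gives the bound on $S$. The bound on $M_n$ follows from $\mathbb E_\theta e^{uM}\le(\mathbb E_\theta e^{u_0M})^{u/u_0}$.

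By Chernoff's bound, the sample mean of such a $Y$ deviates from its expectation by a fixed amount with probability at most $2e^{-cn}$. Put $\Lambda:=1+\sup_\theta\mathbb E_\theta M$ and $r:=\lambda/\Lambda$. Choose a $\lambda r^2/(4\Lambda)$-net in $\Theta\setminus D$, of cardinality bounded independently of $\theta$. Outside an event of probability $Ce^{-cn}$, we have $M_n\le\Lambda n$, $\nabla^2V(\theta)\succeq2\lambda nI$, and $V\ge\frac34\lambda r^2n$ on the net. Both $V$ and $\nabla^2V$ are then $\Lambda n$-Lipschitz, which proves part 2.

On the ball about $\theta$ of radius $\min(1,\Delta)/(1+|\nabla V(\theta)|+\sqrt{M_n})$ we have $V\le3/2$, so (3.1) gives the lower bound on $Z$. On $G$ we have $V(t)\ge\langle\nabla V(\theta),t-\theta\rangle+\lambda n|t-\theta|^2/2$ for $t\in D$. A Gaussian integral bounds the contribution of $D$ to $Z$, and the rest contributes at most $e^{-\lambda r^2n/2}$. ∎

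### 6.2 Proof of Theorem 4.1

In this proof, constants may depend on $N$. Suppose that one of the following holds for all $\theta$ and all $n\ge N$:
$$\text{(A)}\quad\mathbb E_\theta d_{Pr}(\pi_n,\pi_n')<\varepsilon/2,\qquad\qquad\text{(B)}\quad d_{Pr}(\bar\pi_{\theta,n},\bar\pi'_{\theta,n})<\varepsilon.$$
It suffices to show that $W_\infty(\pi,\pi')\le C\varepsilon$.

By Lemma 3.2, we can choose $S_0$ and $n_0\ge N$ so that $H:=G\cap\{S\le S_0\}$ has probability at least $3/4$ for all $\theta$ and all $n\ge n_0$. For $j\ge0$ put
$$n_j:=4^jn_0,\qquad\sigma_j:=2^{1-j}\Delta,$$
so that $\sigma_j\sqrt{n_j}$ is constant. In Steps 1–3 we write $n=n_j$ and $\sigma=\sigma_j$. We consider only those $j$ with $\sigma_j\ge L\varepsilon$, where $L\ge4$ is a sufficiently large constant.

**Step 1: windows.** Call a probability density $f$ with respect to $\pi$ a *window at $\theta$* if, on $B(\theta,6\sigma)$,
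$$f\ge c\sigma^{-k}\quad\text{and}\quad\log f\text{ is }(C/\sigma)\text{-Lipschitz}.$$
On $H$, the posterior density $e^{-V}/Z$ is a window at $\theta$. Indeed, $|\nabla V|\le\sqrt nS_0+6\Lambda n\sigma\le C/\sigma$ on that ball, while $V(\theta)=0$ and $Z\le C\sigma^k$.

Let $p_t^n$ denote the density of the sample. The averaged posterior is $\bar\pi_{\theta,n}=\kappa(\theta,\cdot)\pi$, where
$$\kappa(\theta,t):=\int\frac{p_\theta^n(x)\,p_t^n(x)}{\int p_s^n(x)\,\pi(ds)}\,dx=\mathbb E_\theta\Bigl[\frac{e^{-V(t)}}Z\Bigr]=\mathbb E_t\Bigl[\frac1Z\Bigr].$$
Here $dx$ is the dominating measure, and $V$ and $Z$ remain normalized at $\theta$. We claim that $\kappa(\theta,\cdot)$ is also a window at $\theta$. Restricting the first expectation to $H$ gives the lower bound. For $t\in B(\theta,6\sigma)$, Lemma 3.2(3) gives
$$1/Z\le C\bigl(1+|\nabla V(t)|+6\sigma M_n+\sqrt{M_n}\bigr)^k.$$
By Lemma 3.2(1) at $t$, each moment of $|\nabla V(t)|/\sqrt n$ and of $M_n/n$ under $\mathbb P_t$ is bounded uniformly in $t$ and $n$. Hence $\kappa(\theta,t)<\infty$, and
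$$\int\frac{p_\theta^n\,|\nabla_tp_t^n|}{\int p_s^n\,\pi(ds)}\,dx=\mathbb E_t\Bigl[\frac{|\nabla V(t)|}Z\Bigr]\le C\sigma^{-k-1}.$$
Integrating along segments shows that $\kappa(\theta,\cdot)$ is $C\sigma^{-k-1}$-Lipschitz on the convex set $B(\theta,6\sigma)$. With the lower bound, this proves the claim.

**Step 2: removing a window.** Say that a measure $\rho$ *matches* $\pi$ on a set if every Borel subset $E$ of that set satisfies
$$\rho(E)\le\pi(E^\varepsilon)+C\varepsilon\sigma^{k-1},\qquad\pi(E)\le\rho(E^\varepsilon)+C\varepsilon\sigma^{k-1}.\tag{6.1}$$
We use this notion only on balls of radius at most $5\sigma$, where $\pi(E^\varepsilon)\le C\sigma^k$. A factor $1+O(\varepsilon/\sigma)$ on either measure can therefore be absorbed into $C$, after moving it onto the $\pi$ term.

If $\rho$ matches $\pi$ on a ball $B$ of radius $\sigma'\in[\sigma/2,\sigma]$, then
$$\rho(B)=(1+O(\varepsilon/\sigma))\,\pi(B).\tag{6.2}$$
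To see this, apply the first inequality in (6.1) to $B$ and the second to the concentric ball of radius $\sigma'-\varepsilon$, and use (3.1).

Now let $f$ be a window at $\theta$, and suppose that $d_{Pr}(f\pi,\mu')<\varepsilon$. We claim that $\rho:=\mu'/f$ matches $\pi$ on $B(\theta,5\sigma)$. Couple $T\sim f\pi$ and $T'\sim\mu'$ so that $\mathbb P(|T-T'|\ge\varepsilon)\le\varepsilon$. For $E\subset B(\theta,5\sigma)$,
$$\rho(E)=\mathbb E\frac{\mathbf 1_E(T')}{f(T')}\le e^{C\varepsilon/\sigma}\,\mathbb E\frac{\mathbf 1_{E^\varepsilon}(T)}{f(T)}+C\varepsilon\sigma^k=e^{C\varepsilon/\sigma}\pi(E^\varepsilon)+C\varepsilon\sigma^k.$$
Exchanging $T$ and $T'$ gives $\pi(E)\le e^{C\varepsilon/\sigma}\rho(E^\varepsilon)+C\varepsilon\sigma^k$. Since $\sigma\le2\Delta$, the claim follows.

**Step 3: a multiple of $\pi'$ matches $\pi$ locally.** Fix $\theta_0\in\Theta$. We show that $a_j\pi'$ matches $\pi$ on $B(\theta_0,2\sigma)$ for some number $a_j>0$.

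In case (A), Markov's inequality under $\mathbb P_{\theta_0}$ provides a sample in $H$ with $d_{Pr}(\pi_n,\pi_n')<\varepsilon$. Step 2 applies with $f=e^{-V}/Z$ and $\rho=(Z/Z')\pi'$.

In case (B), define $\kappa'$ from $\pi'$ in the same way as $\kappa$, allowing the value $+\infty$. By Steps 1 and 2, the measure
$$\rho_\theta(dt):=\frac{\kappa'(\theta,t)}{\kappa(\theta,t)}\,\pi'(dt)$$
on $B(\theta,6\sigma)$ matches $\pi$ on $B(\theta,5\sigma)$. Let $B:=B(\theta_0,\sigma)$. By (6.2), $\rho_t(B)=(1+O(\varepsilon/\sigma))\pi(B)$ for every $t\in B(\theta_0,3\sigma)$. For large $L$ this is positive, so $\pi'(B)>0$. The average
$$\bar\rho:=\frac1{\pi'(B)}\int_B\rho_\theta\,\pi'(d\theta)$$
matches $\pi$ on $B(\theta_0,2\sigma)$, because each $\rho_\theta$ with $\theta\in B$ does. Both $\kappa$ and $\kappa'$ are *symmetric*. Hence, for Borel $F\subset B(\theta_0,3\sigma)$, Tonelli's theorem gives
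$$\bar\rho(F)=\frac1{\pi'(B)}\int_F\rho_t(B)\,\pi'(dt)=(1+O(\varepsilon/\sigma))\,\frac{\pi(B)}{\pi'(B)}\,\pi'(F).$$
Using this with $F=E$ and $F=E^\varepsilon$ proves the assertion, with $a_j=\pi(B)/\pi'(B)$.

**Step 4: the multiple is close to one.** Put $q_j:=\pi'(B(\theta_0,\sigma_j))/\pi(B(\theta_0,\sigma_j))$. Since $B(\theta_0,\sigma_0)=\Theta$, we have $q_0=1$. Apply (6.2) to $a_j\pi'$ at the radii $\sigma_j$ and $\sigma_{j+1}$. For large $L$, this gives
$$|\log(a_jq_j)|\le C\varepsilon/\sigma_j,\qquad|\log(a_jq_{j+1})|\le C\varepsilon/\sigma_j.$$
Telescoping, we obtain
$$|\log a_j|\le\frac{C\varepsilon}{\sigma_j}+\sum_{i<j}\frac{2C\varepsilon}{\sigma_i}\le\frac{3C\varepsilon}{\sigma_j}.$$
Thus $\pi'$ itself matches $\pi$ on $B(\theta_0,2\sigma_j)$, for every $\theta_0$ and every $\sigma_j\ge L\varepsilon$.

**Step 5: conclusion.** If $L\varepsilon>\Delta$, then $W_\infty(\pi,\pi')\le L\varepsilon$. Otherwise, let $\sigma\ge L\varepsilon$, and let $E$ be a nonempty Borel set of diameter at most $\sigma$. Take $\theta_0\in E$ and the largest $j$ with $\sigma_j\ge\min(\sigma,\Delta)$. Then $L\varepsilon\le\sigma_j<2\sigma$ and $E\subset B(\theta_0,2\sigma_j)$. By Step 4, the hypothesis of Lemma 7.1 holds with $\eta=C\varepsilon$, and that lemma completes the proof. ∎

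### 6.3 Proof of Theorem 4.2

Let $\gamma$ be a coupling of $\pi$ and $\pi'$ supported on $\{|t-t'|\le w\}$, with conditional laws $\gamma_t$. The probability measure $e^{-V(t')}\gamma(dt,dt')/Z'$ has second marginal $\pi_n'$. Its first marginal is $\nu\propto e^g\pi_n$, where $e^{g(t)}=\int e^{V(t)-V(t')}\gamma_t(dt')$. After changing $g$ on a null set, we therefore have
$$W_\infty(\nu,\pi_n')\le w,\qquad|g(t)|\le w\sup_{t'\in\Theta,\ |t'-t|\le w}|\nabla V(t')|.\tag{6.3}$$
We claim that
$$d_{Pr}(\pi_n,\pi_n')\le Cw\,(1+S+M_n\mathbf 1_{G^c}).\tag{6.4}$$
Since $d_{Pr}\le1$, we may assume that $w\le\lambda r^2/(8\Lambda)$. By (6.3), it suffices to bound $d_{Pr}(\pi_n,\nu)$.

We always have $|g|\le wM_n$, so $e^{-2wM_n}\le d\nu/d\pi_n\le e^{2wM_n}$. Thus $d_{tv}(\pi_n,\nu)\le2wM_n$, which proves (6.4) on $G^c$.

On $G$, Lemma 3.2 gives $\pi_n(\Theta\setminus D)\le Cn^ke^{-\lambda r^2n/2}$. Therefore
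$$\tau:=\int_{\Theta\setminus D}\Bigl|\frac{d\nu}{d\pi_n}-1\Bigr|\,d\pi_n\le2\Lambda nw\,e^{2\Lambda nw}\cdot Cn^ke^{-\lambda r^2n/2}\le Cw.$$
Moreover,
$$|g(t)|\le w\bigl(\sqrt nS+\Lambda nw+\Lambda n|t-\theta|\bigr).$$
In the variable $y=\sqrt{\lambda n}\,(t-\theta)$, Lemma 7.2 applies on $D$ with $U=V$, $s=Cw\sqrt n$ and $A=C(1+S)$. Returning to the variable $t$, we get $\nu(E\mid D)\le\pi_n(E^h\mid D)$ for all Borel $E$, where $h=Cw(1+S)$. Since $\nu(D)\le\pi_n(D)+\tau$,
$$\nu(E)\le(\pi_n(D)+\tau)\,\pi_n(E^h\mid D)+\pi_n(E\setminus D)+\tau\le\pi_n(E^h)+2\tau.$$
This proves (6.4) on $G$.

For small fixed $u>0$, the Cauchy–Schwarz inequality and Lemma 3.2 give
$$\mathbb E_\theta e^{uM_n\mathbf 1_{G^c}}\le1+Ce^{-cn/2+Cun}\le C.$$
So the bracket in (6.4) has a uniformly bounded exponential moment. By Jensen's inequality, decreasing the exponent makes the bound at most $2$. It follows that $\mathbb E_\theta d_{Pr}(\pi_n,\pi'_n)\le Cw$ and that
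$$\mathbb P_\theta\bigl(d_{Pr}(\pi_n,\pi_n')>Cw\log(2+1/w)\bigr)\le2w.$$
These give the upper bounds in (4.1). ∎

### 6.4 Proof of Corollary 4.3

By (4.1), we only have to find the largest value of $W_\infty(\pi,\pi')$ in each class. For the upper bounds we verify the hypothesis of Lemma 7.1, noting that $\eta\sigma^{k-1}\ge\eta^k$ when $\sigma\ge\eta$.

For $d_{Pr}$, and hence for $d_{tv}$, take $\eta=2\delta^{1/k}$. For $W_p$, take $\eta=\delta^{p/(p+k)}$; an optimal coupling then has $\mathbb P(|T-T'|\ge\eta)\le(\delta/\eta)^p=\eta^k$. This last comparison of transport distances goes back to Bouchitté, Jimenez and Rajesh [2].

Either Kullback–Leibler divergence dominates $\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$; see [8]. So for $E$ of diameter at most $\sigma$,
$$|\pi'(E)-\pi(E)|\le\delta+2\sqrt{\delta\,\pi(E)}\le\delta+C\sqrt\delta\,\min(\sigma,\Delta)^{k/2}.$$
For $k=1$ this is at most $C\sqrt\delta$. For $k\ge2$ and $\sigma\ge\delta^{1/k}$, it is at most $C\delta^{1/k}\sigma^{k-1}$.

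For the lower bounds it suffices to treat small $\delta$. Let $B\subset\Theta$ be a Euclidean ball of small radius $r$, and put $m:=\pi(B)\le1/2$.

- Let $T$ collapse $B$ to its center and fix all other points. The image $\pi'$ of $\pi$ has $W_\infty\ge r/2$, $d_{tv}\le Cr^k$ and $W_p\le\|T-\mathrm{id}\|_{L^p(\pi)}\le Cr^{1+k/p}$.
- Let $\pi':=(1-m)\pi+\pi|_B$. Both divergences are at most $Cr^k$. For small $c$ we have $\pi'(B)\ge3m/2>\pi(B^{cr})$, so $W_\infty\ge cr$.
- For $k=1$, let $\pi'(dt):=(1+u(t-\bar t))\pi(dt)$, where $\bar t$ is the mean of $\pi$ and $u>0$ is small. Both divergences are at most $Cu^2$. The means differ by at least $cu$, so $W_\infty\ge cu$. ∎

### 6.5 Proof of Proposition 4.5

Let $w\le1/4$, and let $\pi'$ be the image of $\pi$ under $t\mapsto t-w\mathbf 1_{\{t\ge1/2\}}$. Its support ends at $1-w$, so $W_\infty=w$. Comparing densities gives $d_{tv}=w/2$.

Put $n:=\lfloor\frac1{14}\log(1/w)\rfloor$. For small $w$ we have $n\ge8$ and $nw\le1$. Under $\mathbb P_0$, the sample mean $(x_1,x_2)$ satisfies $|x_1|\le1/n$ and $2\le x_2\le3$ with probability at least $e^{-7n}\ge\sqrt w$. We work on this event.

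The likelihood is proportional to $f(t)=e^{nx_1t}f_0(t)$, where
$$f_0(t)=\exp\bigl(n[(x_2-\tfrac12)t^2-\tfrac12t^4]\bigr).$$
The function $f_0$ is even, $(\log f_0)'(t)\ge nt$ on $[0,1]$, and $e^{-1}\le f/f_0\le e$. Consequently $\pi_n([\frac12,1])\ge e^{-2}/4$ and $\pi_n([-1,0])\ge e^{-2}/2$, and the Lebesgue density of $\pi_n$ is at most $e^2$ on $[0,\frac12]$.

On $[\frac14,1]$ we have $(\log f)'\ge n/8$. Hence $f(t-w)\le e^{-nw/8}f(t)$ for $t\ge\frac12$, and so $Z'/Z\le1-cnw$. The priors agree on $A:=[-1,0]$, so
$$\pi_n'(A)=(Z/Z')\,\pi_n(A)\ge\pi_n(A)+cnw.$$
On the other hand, $\pi_n(A^\varepsilon)\le\pi_n(A)+e^2\varepsilon$ for $\varepsilon\le\frac12$. Thus $d_{Pr}(\pi_n,\pi_n')\ge cnw$ with probability at least $\sqrt w$. Since $\sqrt w>cnw$ for small $w$, we conclude that $\alpha_0(\pi_n,\pi'_n)\ge cnw$. ∎

### 6.6 Proof of Theorem 4.6

Let $U(t):=(4+|t|^2)^{p/2}$ if $p\le2$, and $U(t):=|t|^p$ otherwise. Then $U\in C^2$, $0\le U(t)-|t|^p\le4$ and $\nabla^2U\succeq-I/2$. With $x$ the sample mean, the density of $\pi_n$ is therefore proportional to $e^{-\Psi}$ times a function with values in $[1,e^4]$, where
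$$\Psi(t):=\tfrac n2|t-x|^2+U(t),\qquad\nabla^2\Psi\succeq\tfrac n2I.$$

For part 3, we may assume that $0<w:=W_\infty(\pi,\pi')<\infty$. Construct $\nu$ and $g$ as in (6.3), so that $|g(t)|\le nw(|t-x|+w)$. Since $p\le1$, we have $|\nabla U|\le1$. Lemma 7.2 then applies in the variable $y=\sqrt{n/2}\,(t-x)$, with $s=w\sqrt{2n}$ and $A=3$. It gives $W_\infty(\pi_n,\nu)\le C_kw$, and (6.3) finishes this part.

For parts 1 and 2, fix $n$ and $m\ge2$, and let $R\to\infty$. Put
$$z:=(R-m)e_1,\qquad\theta:=z+\nabla U(z)/n,\qquad B:=B((R+2)e_1,1).$$
Write $x=\theta+\xi/\sqrt n$ with $\xi$ standard normal, so that $\nabla\Psi(z)=-\sqrt n\,\xi$. Suppose that $|\xi|\le\sqrt m$. The moment bound of Lemma 7.2 gives $\int|t-z|\,d\pi_n\le C_k\sqrt m$, and hence
$$\pi_n(t_1>R-1)\le C_k/\sqrt m.$$
In what follows, $C'$ may depend on $k,p,m,n$. By Taylor's theorem, $\Psi-\Psi(z)\le C'(1+R^{p-2})$ on $B$ for large $R$. By strong convexity, $\int e^{\Psi(z)-\Psi}dt\le C'$. Therefore
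$$\pi_n(B)\ge\exp\bigl(-C'(1+R^{p-2})\bigr).$$

Fix $q>\max(p-2,0)$, and suppose that, for some $a>0$,
$$\pi'=a\pi\ \text{ on }\{t_1\le R\},\qquad\pi'\ge ae^{R^q}\pi\ \text{ on }B.\tag{6.5}$$
Then $\pi_n'(t_1\le R)\le e^{-R^q}/\pi_n(B)\to0$. Testing on the set $\{t_1>R\}$ gives
$$d_{Pr}(\pi_n,\pi_n')\ge1-C_k/\sqrt m-o(1),$$
uniformly on the event $|\xi|\le\sqrt m$. The probability of this event tends to one as $m\to\infty$, so $\alpha_\theta$ comes arbitrarily close to $1$.

It remains to realize (6.5). For part 1, choose $q<p$ as well, and take $\pi'\propto(1+e^{R^q}\mathbf 1_B)\pi$. With $u:=e^{R^q}\pi(B)\le C'e^{R^q-R^p}$, we have $K(\pi,\pi')\le u$ and $K(\pi',\pi)\le2u(R^q+1)$. Both tend to zero.

For part 2, assume that $\delta\le1$ and choose $q<p-1$ as well. Let $\pi'$ be the image of $\pi$ under $t\mapsto t+\delta e_1\mathbf 1_{\{t_1>R\}}$. On $B$, its density with respect to $\pi$ is $\exp(|t|^p-|t-\delta e_1|^p)\ge\exp(c\delta R^{p-1})$. This gives (6.5) with $a=1$ for large $R$. ∎

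## 7 Appendix

### 7.1 From local Prokhorov bounds to bounded displacement

**Lemma 7.1.** *Let $\Theta$ and $\pi$ be as in Section 3, let $\pi'\in\mathcal M(\Theta)$, and let $\eta>0$. Suppose that, for every $\sigma\ge\eta$ and every Borel set $E$ of diameter at most $\sigma$,*
$$\pi'(E)\le\pi(E^\eta)+\eta\sigma^{k-1},\qquad\pi(E)\le\pi'(E^\eta)+\eta\sigma^{k-1}.$$
*Then $W_\infty(\pi,\pi')\le C\eta$, where $C$ depends only on $\Theta$ and $b$.*

*Proof.* A convex body is bi-Lipschitz equivalent to a cube. Such a map preserves the hypotheses and the conclusion, up to constant factors in $\eta$ and $b$. We may therefore take $\Theta=[0,1]^k$ with the sup norm.

Let $L\ge2$ be a large constant. We may assume that $L\eta\le1$. Partition $\Theta$ into dyadic *cells* of side $h\in[L\eta,2L\eta)$. For a union of cells $E$, let $|E|$ be its volume, and let $\operatorname{Per}(E)$ be $h^{k-1}$ times the number of faces separating a cell of $E$ from a cell of $\Theta\setminus E$. For a dyadic cube $Q$, define $\operatorname{Per}(E;Q)$ by counting only the faces interior to $Q$. The constants below do not depend on $L$.

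A point of $E^\eta\setminus E$ lies within $\eta$ of the boundary of its cell, and that cell touches a cell of $E$. The block of at most $3^k$ cells around it therefore contains a separating face. Hence there are at most $Ch^{1-k}\operatorname{Per}(E)$ such cells, each contributing volume at most $2k\eta h^{k-1}$. Thus
$$|E^\eta\setminus E|\le C\eta\operatorname{Per}(E).$$
Put $E_-:=E\setminus(\Theta\setminus E)^\eta$. The same estimate for the complement gives $|E\setminus E_-|\le C\eta\operatorname{Per}(E)$, and we have $(E_-)^\eta\subset E$. If $E$ lies in a dyadic cube of side $l\ge h$, applying the hypothesis to $E$ and to $E_-$ gives
$$|\pi'(E)-\pi(E)|\le C\eta\,\bigl(\operatorname{Per}(E)+l^{k-1}\bigr).\tag{7.1}$$

We next remove the last term. Let $U$ be any union of cells. Passing to the complement changes neither its perimeter nor $|\pi'(U)-\pi(U)|$, so assume that $|U|\le1/2$. Among the dyadic cubes of side at least $h$ with $|U\cap Q|>2^{-k-1}|Q|$, let $Q_i$ be the maximal ones, with sides $l_i$. They are disjoint and cover $U$. Moreover, $|U\cap Q_i|\le|Q_i|/2$. This holds by assumption if $Q_i=\Theta$, and otherwise because the parent of $Q_i$ fails the selection rule.

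The relative isoperimetric inequality in a cube [16] states that $\min(|U\cap Q|,|Q\setminus U|)^{(k-1)/k}\le C\operatorname{Per}(U;Q)$ when both volumes are positive. It gives $l_i^{k-1}\le C\operatorname{Per}(U;Q_i)$. We also have $\operatorname{Per}(U\cap Q_i)\le\operatorname{Per}(U;Q_i)+2kl_i^{k-1}$. Summing (7.1) over the sets $U\cap Q_i$ therefore yields
$$|\pi'(U)-\pi(U)|\le C\eta\sum_i\operatorname{Per}(U;Q_i)\le C\eta\operatorname{Per}(U).\tag{7.2}$$

We finish with Laczkovich's argument [14], [18]. Given a Borel set $A$, let $U$ be the union of the cells that meet it. At least $h^{1-k}\operatorname{Per}(U)/(2k)$ cells outside $U$ share a face with $U$. Their total $\pi$-mass is at least $h\operatorname{Per}(U)/(2kb)$, which dominates the right side of (7.2) when $L$ is large. These cells and $U$ lie in $A^{3h}$, so
$$\pi'(A)\le\pi'(U)\le\pi(A^{3h}).$$
Strassen's theorem gives $W_\infty(\pi,\pi')\le3h\le6L\eta$. ∎

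### 7.2 Rough tilts of strongly log-concave measures

**Lemma 7.2.** *Let $D\ni0$ be a convex Borel subset of $\mathbb R^k$ with nonempty interior, and let $U\in C^2(D)$ satisfy $\nabla^2U\succeq I$. Let $\mu\propto\psi e^{-U}dy$ be a probability measure on $D$, where $1/b\le\psi\le b$, and let $A\ge1+|\nabla U(0)|$. Then $\int|y|\,d\mu\le CA$.*

*If moreover $s>0$ and $g$ is a Borel function with $|g(y)|\le s(A+s+|y|)$, then the probability measure $\nu\propto e^g\mu$ satisfies*
$$\nu(E)\le\mu(E^{CsA})\quad\text{for all Borel }E\subset D.$$
*The constants depend only on $k$ and $b$.*

*Proof.* Let $\mu_0\propto e^{-U}dy$ be the probability measure on $D$ without the factor $\psi$, so that $b^{-2}\le d\mu/d\mu_0\le b^2$. Since $D/2\subset D$, we have $\int e^{U(y)-U(y/2)}d\mu_0\le2^k$. Strong convexity gives $U(y)-U(y/2)\ge\frac38|y|^2-\frac12A|y|$. By Jensen's inequality, $m_0:=\int|y|\,d\mu_0$ satisfies $\frac38m_0^2-\frac12Am_0\le k\log2$. Hence $m_0\le CA$, which proves the first assertion.

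By Caffarelli's contraction theorem [3], $\mu_0$ is the image of the standard Gaussian measure under a $1$-Lipschitz map. It therefore inherits Gaussian isoperimetry and concentration [15]. With $\Phi$ the normal distribution function, these read
$$\Phi^{-1}(\mu_0(E^r))\ge\Phi^{-1}(\mu_0(E))+r,\qquad\int e^{u(|y|-m_0)}d\mu_0\le e^{u^2/2}.$$
As in Bobkov and Götze [1], the second bound and the variational formula for entropy give, for every probability measure $\zeta$ on $D$,
$$\int|y|\,d\zeta\le m_0+\sqrt{2K(\zeta,\mu_0)}.\tag{7.3}$$

The remaining assertion is trivial if $\mu(E)\in\{0,1\}$, so assume otherwise. We first transfer the isoperimetric inequality to $\mu$. The function $J:=\Phi'\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and vanishes at $0$. Hence $J(\mu_0(F))\ge b^{-2}J(\mu(F))$ for every Borel $F$. For almost every $r>0$,
$$\frac d{dr}\mu(E^r)\ge b^{-2}\frac d{dr}\mu_0(E^r)\ge b^{-2}J(\mu_0(E^r))\ge b^{-4}J(\mu(E^r)).$$
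Since $r\mapsto\mu(E^r)$ is nondecreasing, integration gives
$$\Phi^{-1}(\mu(E^r))\ge\Phi^{-1}(\mu(E))+b^{-4}r.\tag{7.4}$$

Next, interpolate by the probability measures $\nu_\tau\propto e^{\tau g}\mu$, for $0\le\tau\le1$. Let $F$ have mass $q:=\nu_\tau(F)>0$, and put $\zeta:=\nu_\tau(\cdot\mid F)$ and $m:=\int|y|\,d\zeta<\infty$. By Jensen's inequality, $\log\int e^{\tau g}d\mu\ge-Cs(A+s)$. Hence
$$K(\zeta,\mu_0)\le\log(1/q)+2\log b+Cs(A+s)+sm.$$
Inserting this into (7.3) and using $\sqrt{2sm}\le s+m/2$ gives $m\le C(A+s+\sqrt{\log(1/q)})$. Therefore
$$\int_F|g|\,d\nu_\tau\le Csq\bigl(A+s+\sqrt{\log(1/q)}\bigr).\tag{7.5}$$

Put $v(\tau):=\Phi^{-1}(\nu_\tau(E))$, and let $F$ be whichever of $E$ and $D\setminus E$ has $\nu_\tau$-mass $q=\Phi(-|v|)$. Differentiation under the integral is justified by the Gaussian tails of $\mu$, and gives
$$J(q)\,|v'(\tau)|=|\operatorname{Cov}_{\nu_\tau}(\mathbf 1_F,g)|\le\int_F|g|\,d\nu_\tau+q\int_D|g|\,d\nu_\tau.$$
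The standard normal tail estimates give $J(q)\ge cq(1+|v|)$ and $\sqrt{\log(1/q)}\le C(1+|v|)$. Applying (7.5) to $F$ and to $D$, we obtain
$$|v'|\le CsA\Bigl(1+\frac s{1+|v|}\Bigr).$$
Thus $|v'|\le2CsA$ whenever $|v|\ge s$. The remaining interval $[-s,s]$ has length $2s$, so $v(1)\le v(0)+2s+2CsA$. Combining this with (7.4) at $r=b^4(2s+2CsA)$ completes the proof. ∎

## References

[1] S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1999.

[2] G. Bouchitté, C. Jimenez and M. Rajesh. A new $L^\infty$ estimate in optimal mass transport. *Proc. Amer. Math. Soc.* 135, 2007.

[3] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

[4] A. Cuevas. Qualitative robustness in abstract inference. *J. Statist. Plann. Inference* 18, 1988.

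[5] N. Cvetković and H. C. Lie. Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541, 2025.

[6] R. M. Dudley. *Real Analysis and Probability.* Cambridge University Press, 2002.

[7] M. L. Eaton. A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* 20, 1992.

[8] A. L. Gibbs and F. E. Su. On choosing and bounding probability metrics. *Internat. Statist. Rev.* 70, 2002.

[9] P. Gustafson and L. Wasserman. Local sensitivity diagnostics for Bayesian inference. *Ann. Statist.* 23, 1995.

[10] W. Gustin. Boxing inequalities. *J. Math. Mech.* 9, 1960.

[11] F. R. Hampel. A general qualitative definition of robustness. *Ann. Math. Statist.* 42, 1971.

[12] B. Hosseini and Z. Huang. Error analysis of Bayesian inverse problems with generative priors. arXiv:2601.17374, 2026.

[13] K. A. Khudiakova, J. Maas and F. Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv preprint, 2024.

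[14] M. Laczkovich. Uniformly spread discrete sets in $\mathbb R^d$. *J. London Math. Soc.* (2) 46, 1992.

[15] M. Ledoux. *The Concentration of Measure Phenomenon.* American Mathematical Society, 2001.

[16] V. Maz'ya. *Sobolev Spaces.* Second edition, Springer, 2011.

[17] H. Owhadi and C. Scovel. Qualitative robustness in Bayesian inference. arXiv:1411.3984, 2014.

[18] M. Sodin and B. Tsirelson. Uniformly spread measures and vector fields. arXiv:0801.2505, 2008.

[19] B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems* 36, 2020.

[20] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.
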